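# Tight Black-Box Bounds on the Number of Steps of Max-Min Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-min Programming finds the max-min fair allocation of $N$ flows in $N$ optimization steps, using nothing about the network but its feasible set. We ask whether fewer steps can suffice. We consider deterministic algorithms that access the feasible set only through a solver, and that must work however the solver breaks ties. They may use non-convex objectives and make any finite number of calls in each round.

First, with an exact solver, we show that $N$ rounds are necessary on multi-path networks of unrestricted size with real capacities. After $r<N$ rounds, the $(r+1)$-th smallest rate may still be undetermined, and all larger rates may be essentially arbitrary.

Second, on single-path wired networks one exact call suffices, but precision becomes the obstacle. Suppose there are $r$ rounds of $q$ calls, each solved to within $2^{-b}$ of the range of its objective. Then finding all rates to within a small constant fraction of the peak rate becomes possible at $r\log_2(q2^b+1)=N\pm O(\log N)$.

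The bounds concern solver calls. They do not apply to algorithms that read the constraints, such as Water Filling.

## 1 Introduction

### 1.1 Max-Min Programming

Radunović and Le Boudec [13] treat max-min fairness as a property of the feasible set $\mathcal X\subset\mathbb R^N$ alone. They prove that every compact convex set has a max-min fair vector, and compute it by Max-min Programming (MP) in at most $N$ steps. A variant by Ogryczak and Śliwiński [12] solves exactly one linear program per step when $\mathcal X$ is a polytope.

Such a method needs no knowledge of the topology. It adds an objective and side constraints to the condition $x\in\mathcal X$ and passes the result to a solver. Its drawback is that each step waits for the previous one. This delay matters in traffic engineering, and Namyar et al. [10] ask whether iterating is necessary at all.

### 1.2 Approaches with Fewer Steps

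One approach merges the steps into a weighted sum of the sorted rates [8, 14, 10]. On a given polytope this works if the weights decay fast enough. The required decay depends on the polytope, and [10] reports that double precision is soon exhausted. Another approach groups rates into geometric bins [7, 10].

A third approach maximizes a steep utility function. For exponential utilities, Abernethy, Schapire and Syed [1] show that the two smallest rates are approached at a uniform speed. The third can be approached arbitrarily slowly, even when $\mathcal X$ is a segment.

### 1.3 What Is Known to Be Impossible

These difficulties concern particular objectives. The general obstructions we know of come from utility theory. The lexicographic order has no real-valued representation [3], and the lexicographic order on $\mathbb R^N$ does not embed in that on $\mathbb R^{N-1}$ (see Giarlotta [4]).

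An algorithm, however, need not represent an order. It can adapt its objectives to earlier solutions, run many programs at once and combine their results. It also has to succeed only on the convex sets that come from networks. We know of no earlier lower bound on the number of rounds of such an algorithm.

### 1.4 Our Findings

Our first finding is that the $N$ steps of MP cannot be reduced even by one, in the deterministic black-box model of Section 2.2. This holds on multi-path networks of unrestricted size with real capacities. Estimating every rate within any fixed factor still takes $N-1$ rounds.

Our second finding is a trade-off between rounds and precision on single-path wired networks. The fixed weights $2^{-k}$ work on all of them, with about $N$ bits of precision. No choice of objectives saves more than $O(\log N)$ of these bits, even on networks with $O(N)$ links and small integer capacities.

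Our third finding connects the two cases. Suppose that the flows on a link consume its capacity at unit costs within a factor $\Gamma$ of each other. Then accuracy $1/(N\Gamma)$ requires a total precision of order $N\log(\Gamma+1)$ bits, and this suffices.

Accuracy here means closeness to the max-min fair rates. Other notions of approximation, such as that of [6], do not require closeness and are not covered.

### 1.5 Organization of The Paper

Section 2 defines the model. Section 3 states the bounds, Section 4 gives examples and Section 5 concludes. The theorems are proved in the appendix.

## 2 Networks and Black-Box Algorithms

### 2.1 Networks and Bottlenecks

A vector $x\in\mathcal X$ is *max-min fair* if, whenever $y\in\mathcal X$ and $y_k>x_k$, there is an $i$ with $y_i<x_i\le x_k$. Write $x_{(1)}\le\dots\le x_{(N)}$ for the sorted components of $x$. A nonempty compact convex set has exactly one max-min fair vector $x^*$. It is the unique vector whose sorted components are lexicographically largest [13, Theorem 1 and Proposition 3].

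**Definition 1** *A* network *is a set*
$$\mathcal X=\{x\in[0,1]^N : a_e\cdot x\le c_e \text{ for all } e\in E\},$$
*with $E$ finite, $a_e\ge0$ and $c_e\ge 0$. The inequalities are its* links*, and these include the* access links *$x_i\le1$. Flow $i$* uses *link $e$ if $a_{ei}>0$. The network has* spread *at most $\Gamma$ if any two positive coefficients of the same link have ratio at most $\Gamma$.*

Rates are thus measured relative to the peak rate. Every network is compact and convex, and has the free-disposal property of [13]. Networks of spread 1 are the single-path wired networks, whose coefficients can be taken in $\{0,1\}$.

A *bottleneck* of flow $k$ at $x$ is a saturated link used by $k$, on which no flow has a rate above $x_k$.

**Proposition 1** (cf. [2]) *A vector $x$ in a network is max-min fair if and only if every flow has a bottleneck at $x$.*

Indeed, raising $x_k$ forces down another flow on its bottleneck. If $k$ has no bottleneck, slightly lowering all rates above $x_k$ leaves room to raise $x_k$.

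In a *multi-path network*, each flow splits its rate, at most 1, among a prescribed set of paths. A path consumes one unit of capacity per unit of rate on each of its links.

**Proposition 2** *A network with integer coefficients is the set of feasible end-to-end rates of a multi-path network.*

To see this, let $D\ge1$ be an integer at least as large as every coefficient. Replace link $e$ by links $(e,j)$, $j\in\mathbb Z/D\mathbb Z$, each of capacity $c_e/D$. Give flow $i$ a total of $D$ paths. Its $j$-th path visits $(e,j+1),\dots,(e,j+a_{ei})$ for every $e$, along connections of ample capacity. The loads on the copies of $e$ sum to $a_e\cdot x$, so the constraint $a_e\cdot x\le c_e$ is necessary. Splitting each flow evenly makes these loads equal, so the constraints are also sufficient.

### 2.2 Calls, Rounds and Precision

**Definition 2** *A* call *is an integer $d\ge1$ together with a function $g:([0,1]^N)^d\to\mathbb R\cup\{-\infty\}$ that attains its maximum on $P^d$ for every nonempty polytope $P\subseteq[0,1]^N$.*

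- *An* exact solver *answers with a maximizer of $g$ on $\mathcal X^d$.*
- *A* $b$-bit solver*, for an integer $b\ge0$, accepts calls with values in $[0,1]\cup\{-\infty\}$. It answers with some $z\in\mathcal X^d$ such that $g(z)\ge\max_{\mathcal X^d}g-2^{-b}$.*

Every upper semicontinuous $g$ qualifies. The value $-\infty$ encodes side constraints, which both solvers respect exactly whenever they can be met. Auxiliary variables are absorbed by maximizing over them. The parameter $d$ lets one program contain several copies of the rate vector, for instance one for each step of MP.

**Definition 3** *An* $r$-round algorithm *knows $N$ and a class of networks containing $\mathcal X$. In each of $r$ rounds it makes finitely many calls, and at the end it outputs a vector $\hat x$. The calls and the output are arbitrary deterministic functions of the answers from earlier rounds. Its* error *is $\|\hat x-x^*\|_\infty$. Any guarantee must hold for all correct answers of the solver.*

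### 2.3 What $r$ Rounds Can Achieve

Let $S_k(x)=x_{(1)}+\dots+x_{(k)}$, a concave piecewise linear function. Round $k$ of the algorithm in [12] maximizes $S_k$ subject to $S_j(x)\ge S_j(x^*)$ for $j<k$. Its optimal value is $S_k(x^*)$. Hence $r$ exact rounds give the $r$ smallest rates, and round $N$ returns $x^*$.

Parallel calls give a little more. In round $r<N$, also solve the same program with the added constraint $S_{r+1}(x)\ge c$, for each $c$ on a fine grid. The optimal value is unchanged exactly when $c\le S_{r+1}(x^*)$. This gives $x^*_{(r+1)}$ to any prescribed accuracy.

## 3 The Number of Rounds

### 3.1 Exact Solvers

The following theorem shows that Section 2.3 is best possible.

**Theorem 1** *Let $0\le r\le N-1$ and $0\le\alpha<\beta<1$. For every $r$-round algorithm with an exact solver, there are a sequence of answers, numbers $t_1<\dots<t_r$ in $(\alpha,\beta)$, and a nonempty open interval $I\subseteq(\alpha,\beta)$ lying above these numbers, with the following property. Every vector*
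$$(t_1,\dots,t_r,\tau,y_{r+2},\dots,y_N),\qquad \tau\in I,\quad y_j\in[\beta,1],$$
*is the max-min fair vector of a network with integer coefficients on which all these answers are correct.*

The proof is in Appendix A.1. The capacities are real numbers. The size of the coefficients depends on the algorithm and on the vector.

**Corollary 1** *On the class of all multi-path networks with $N\ge2$ flows, with an exact solver, $N$ rounds are necessary and sufficient to compute $x^*$. For any $\kappa\ge1$, estimating every rate within a factor $\kappa$ needs at least $N-1$ rounds, even if all fair rates are known to lie in $[1/(4\kappa^2),1]$.*

The first claim follows from Section 2.3, Proposition 2 and the case $r=N-1$. For the second, take $r=N-2$, $\alpha=1/(4\kappa^2)$ and $\beta=2\alpha$. No estimate is within a factor $\kappa$ of both $y_N=\beta$ and $y_N=1$.

For $r=1$, the theorem shows that the difficulty with the third smallest rate, found in [1] for exponential utilities, is shared by every objective.

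### 3.2 Networks of Bounded Spread

Unbounded spread is essential in Theorem 1. When the spread is bounded, one fixed objective works for all routes and capacities. For $q\ge1$ calls per round to a $b$-bit solver, put
$$B=q2^b+1.$$

**Theorem 2** *Let $\mathcal X$ have spread at most $\Gamma$, where $\Gamma\ge1$, and let $W(x)=\Gamma\sum_{k=1}^N(\Gamma+1)^{-k}x_{(k)}$. Then*
$$W(x^*)-W(x)\ \ge\ (\Gamma+1)^{-N}\,\|x-x^*\|_\infty\qquad\text{for all }x\in\mathcal X. \tag{1}$$
*In particular, one exact call finds $x^*$. With a $b$-bit solver, $r$ rounds of $q$ linear programs achieve error at most $(\Gamma+1)^N/B^r$.*

The proof is in Appendix A.2. The form of $W$ is that of [14, 10]. What we add is the explicit ratio of the weights and the margin (1).

### 3.3 Solvers of Finite Precision

The exponentially small margin in (1) cannot be avoided by a better objective.

**Theorem 3** *Consider an algorithm with $r$ rounds of at most $q$ calls to a $b$-bit solver.*

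*(i) Suppose its error is below $1/6$ on all single-path wired networks with $N$ flows. Then $B^r\ge2^n$ whenever $N=n+2L+2$ for integers $n,L$ with $1\le n\le2^L$. In particular, for every $N$,*
$$B^r\ge \frac{2^N}{16N^2}.$$

*(ii) Suppose $N\ge2$, $\Gamma\ge8$, and its error is below $1/(N\Gamma)$ on all networks of spread at most $\Gamma$. Then*
$$B^r\ge\big\lfloor\sqrt{\Gamma/2}\big\rfloor^{\lfloor N/2\rfloor}.$$

The proof is in Appendix A.3. The displayed bound in (i) uses networks with at most $3N$ links and, before normalization, integer capacities of size $O(N^2)$. The networks in (ii) have exponentially many links.

Theorems 2 and 3 locate the threshold for single-path networks and any fixed error in $(0,1/6)$:
$$r\log_2(q2^b+1)=N\pm O(\log N). \tag{2}$$
Doubling the number of parallel calls is therefore worth one bit of precision per round. For spread at most $\Gamma$ and error $1/(N\Gamma)$, the threshold is $\Theta(N\log(\Gamma+1))$ for large $N$, uniformly in $\Gamma\ge1$. Here part (i) covers the case $\Gamma<8$.

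## 4 Example Scenarios

### 4.1 A Solver with Tolerance $2^{-53}$

Take single-path networks, $b=53$ and $q=1$. With 46 flows, one call achieves error at most $2^{-7}$. With 68 flows, no single call guarantees error below $1/6$, whatever its objective and however its answer is processed. This is the case $n=54$, $L=6$ of Theorem 3.

With 1000 flows, 19 calls achieve error at most $2^{-7}$. Taking $n=978$ and $L=10$ shows that 18 calls cannot guarantee error below $1/6$.

### 4.2 Geometric Bins

The geometric binner of [10] is stated to place every rate within the bin ratio of its fair value, using one program. Corollary 1 excludes such a worst-case guarantee for any fixed objective. The following example confirms this directly for program (4) of [10], for all small values of its weight parameter $\epsilon$.

With bins $[0,1]$, $[1,2]$ and $[2,4]$, that program maximizes $\sum_i\varphi(x_i)$, where $\varphi$ has slopes $1,\epsilon,\epsilon^2$ on the three bins. Take 13 flows $u_j,v_j,w_j$ ($j=1,\dots,4$) and $z$, with peak rate 4 and links
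$$u_j+v_j\le3,\qquad u_j+w_j\le3,\qquad u_1+u_2+u_3+u_4+z\le 15/2.$$
All fair rates equal $3/2$.

For $0<\epsilon\le1/3$, put the Lagrange multiplier $2\epsilon/3$ on each of the first eight links and $\epsilon^2$ on the last. The Lagrangian is maximized exactly when $u_j=1$, $v_j=w_j=2$ and $z\in[2,4]$. The choice $z=7/2$ saturates all nine links, so it gives the unique optimum. This rate is more than twice the fair one. The example concerns the worst-case guarantee only, and has no bearing on the measurements reported in [10].

## 5 Conclusion

Among deterministic methods that see the feasible set only through an exact solver, the $N$ steps of Max-min Programming are optimal, already for multi-path networks of unrestricted size. On single-path networks the steps can be merged, at the cost in precision given by (2). We have not determined the leading constant for spread $\Gamma>1$, nor the trade-off for multi-path networks of a given size.

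## A Proofs

### A.1 Proof of the Lower Bound for Exact Solvers

We use a resisting oracle in the sense of [11]. The adversary only adds links, and never removes a vector it has returned, so its earlier answers stay correct.

In round $k$ it gives away the $k$-th rate but must protect the next one. It arranges that a tiny sacrifice of rate $k$ buys a substantial increase of rate $k+1$. A call that values rate $k+1$ accepts this trade, and a call that does not value it need not reveal it. This dichotomy can fail only at jumps of certain monotone functions. As in Debreu's argument [3], there are only countably many jumps. Since a call may contain several copies of the rate vector, the adversary offers more trades than the copies can use.

For a finite nonempty $A\subset[0,\infty)^2$, let $D(A)$ be the set of points of $\mathbb R^2$ that are componentwise at most some point of the convex hull of $A$. Fix a network $U$ and a linear map $\pi:\mathbb R^N\to\mathbb R^2$. For a call $(d,g)$, put
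$$U[A]=\{x\in U:\pi(x)\in D(A)\},\qquad \Phi_g(A)=\max_{U[A]^d}g .$$
The maximum exists because $U[A]$ is a polytope containing 0. We use two properties.

- **(M)** If each point of $A$ is componentwise at most some point of $A'$, then $\Phi_g(A)\le\Phi_g(A')$.
- **(C)** There is a nonempty $T\subseteq A$ with $|T|\le3d$ and $\Phi_g(T)=\Phi_g(A)$.

For (C), apply Carathéodory's theorem in the plane to each of the $d$ vectors of a maximizer.

**Lemma 1** *Let $G$ be a finite set of calls. Let $H\subset(0,\infty)$ and $J\subseteq(0,1)$ be nonempty open intervals, and let $s_0\in H$ be rational. There are $s\in H$, numbers $u<w$ in $J$, and a finite set $A\subset(0,s)\times[w,1]$ of rational points containing $(s_0,1)$, such that*
$$\Phi_g(A\cup\{(s,u)\})=\Phi_g(A\cup\{(s,w)\})\qquad\text{for all }g\in G.$$

**Proof:** Consider the functions $\sigma\mapsto\Phi_g(T\cup\{(\sigma,h)\})$ on $(0,\infty)$. Here $g\in G$, $h\in J$ is rational, and $T$ is a finite, possibly empty, set of nonnegative rational points. There are countably many such functions. Each is nondecreasing, so it has countably many discontinuities as a map into $[-\infty,\infty)$. Choose $s\in H$ with $s>s_0$ at which all of them are continuous.

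Let $m\ge1$ be an integer with $m\ge3d$ for every call in $G$. Put $p_0=(s_0,1)$, and take rationals $u_1<w_1$ in $J$. For $i=1,\dots,m$ we choose rationals $u_i<u_{i+1}<w_{i+1}<w_i$ and a point $p_i=(s_i,w_i)$ with $s_i\in(0,s)$ rational, such that
$$\Phi_g(T\cup\{(s,w_{i+1})\})\le\max\big\{\Phi_g(T\cup\{p_i\}),\ \Phi_g(T\cup\{(s,u_{i+1})\})\big\} \tag{3}$$
for all $g\in G$ and all $T\subseteq\{p_0,\dots,p_{i-1}\}$.

To do so, for each such pair $(g,T)$ let
$$f(h)=\Phi_g(T\cup\{(s,h)\}),\qquad\theta=\inf\{h\in[u_i,w_i]:f(h)=f(w_i)\}.$$
Choose $[u_{i+1},w_{i+1}]$ so that it contains none of the finitely many numbers $\theta$. For each pair there are two cases.

- If $\theta<u_{i+1}$, then $f(u_{i+1})=f(w_{i+1})$, and (3) holds for any $s_i$.
- If $\theta>w_{i+1}$, then $f(w_{i+1})<f(w_i)$. By continuity at $s$, we have $\Phi_g(T\cup\{(s_i,w_i)\})>f(w_{i+1})$ for all $s_i$ close enough to $s$.

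A rational $s_i<s$ close enough to $s$ therefore serves all pairs.

Now put $A=\{p_0,\dots,p_m\}$, $u=u_{m+1}$ and $w=w_{m+1}$, and fix $g\in G$. By (C), $\Phi_g(A\cup\{(s,w)\})=\Phi_g(T')$ for some subset $T'$ of at most $m$ points. By (M), it suffices to show that $\Phi_g(T')\le\Phi_g(A\cup\{(s,u)\})$.

This is clear if $T'\subseteq A$. Otherwise $T'$ contains $(s,w)$, so it omits one of the $m$ distinct points $p_1,\dots,p_m$, say $p_i$. Let $T=T'\cap\{p_0,\dots,p_{i-1}\}$. Every other point of $T'$ is componentwise at most $(s,w_{i+1})$, so $\Phi_g(T')$ is at most the left side of (3). Since $p_i\in A$ and $u_{i+1}\le u$, the right side of (3) is at most $\Phi_g(A\cup\{(s,u)\})$.

q.e.d.

**Proof of Theorem 1:** Take disjoint nonempty open intervals $J_1<\dots<J_{r+1}$ in $(\alpha,\beta)$. After $k-1$ rounds, for $1\le k\le r+1$, the adversary holds:

- numbers $t_i\in J_i$ for $i<k$, and a nonempty open interval $I_k\subseteq J_k$;
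- linear forms $\ell_1(x)=x_1$ and $\ell_{i+1}(x)=x_{i+1}+K_i\ell_i(x)$ for $i<k$, where the $K_i$ are positive integers;
- a network $U_k$ with integer coefficients, in which the flows $k+1,\dots,N$ use only their access links.

Write $v_k(\tau)=(t_1,\dots,t_{k-1},\tau,0,\dots,0)$. We maintain three conditions.

**(a)** For $\tau\in I_k$ we have $v_k(\tau)\in U_k$. For each $i<k$, the network $U_k$ has the link $\ell_i(x)\le\ell_i(t_1,\dots,t_i)$.

**(b)** All answers given so far are correct for $U_k$.

**(c)** Every vector $z$ occurring in these answers satisfies $\ell_k(z)<\ell_k(v_k(\tau))$ for all $\tau\in I_k$.

They hold initially with $U_1=[0,1]^N$ and $I_1=J_1$.

*Round $k\le r$.* Apply Lemma 1 to the calls of this round, with
$$U=U_k,\quad\pi(x)=(\ell_k(x),x_{k+1}),\quad H=\{\ell_k(v_k(\tau)):\tau\in I_k\},\quad J=J_{k+1},$$
and any rational $s_0\in H$. Define $t_k\in I_k$ by $\ell_k(v_k(t_k))=s$. For $h\in[u,w)$ put
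$$\lambda(h)=\max_{(\sigma,\rho)\in A}\frac{\rho-h}{s-\sigma}>0 .$$
This function is continuous and strictly decreasing, so we can fix $h\in(u,w)$ with $\lambda(h)$ rational. Put
$$V=U_k[A\cup\{(s,u)\}],\qquad U_{k+1}=U_k[A\cup\{(s,h)\}],\qquad I_{k+1}=(u,h).$$

The point $(s,h)$ lies strictly below and strictly to the right of all points of $A$. Hence the boundary of $D(A\cup\{(s,h)\})$ consists of a horizontal ray, edges between points of $A$, an edge of slope $-\lambda(h)$, and a vertical ray below $(s,h)$. All these have nonnegative integer normal vectors. So $U_{k+1}$ is a network with integer coefficients. Its new links involve only flows $1,\dots,k+1$, and one of them is $\ell_k(x)\le s$.

For $\tau\in I_{k+1}$, the vector $v_{k+1}(\tau)$ lies in $U_k$, because $v_k(t_k)$ does and flow $k+1$ uses only its access link there. Its image under $\pi$ is $(s,\tau)\le(s,h)$. This proves (a).

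Answer each call of the round with a maximizer on $V^d$. Since
$$V\subseteq U_{k+1}\subseteq U_k[A\cup\{(s,w)\}],$$
Lemma 1 shows that these answers are correct for $U_{k+1}$. By (c), a vector $z$ from an earlier answer has $\pi(z)\le(s_0,1)$, so it also lies in $V$. As $V\subseteq U_{k+1}\subseteq U_k$, the earlier answers remain correct. This proves (b).

Take an integer $K_k\ge\lambda(u)$. Every point $(\sigma,\rho)$ of $A\cup\{(s,u)\}$ satisfies $\rho+K_k\sigma\le u+K_ks$. Hence, for $z\in V$ and $\tau\in I_{k+1}$,
$$\ell_{k+1}(z)\le u+K_ks<\tau+K_ks=\ell_{k+1}(v_{k+1}(\tau)).$$
This proves (c).

*After the last round.* Let $k=r+1$ and $I=I_k$. Given $\tau\in I$ and $y_j\in[\beta,1]$, put $\sigma=\ell_k(v_k(\tau))$. Only finitely many vectors $z$ have been returned. By (c), there is a positive integer $K$ with $K(\sigma-\ell_k(z))\ge1$ for all of them. Form $\mathcal X$ by adding to $U_k$ the links
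$$\ell_k(x)\le\sigma,\qquad x_j+K\ell_k(x)\le y_j+K\sigma\quad(j>k). \tag{4}$$
Every returned vector lies in $\mathcal X\subseteq U_k$, so all answers are correct for $\mathcal X$.

The vector $(t_1,\dots,t_r,\tau,y_{r+2},\dots,y_N)$ lies in $\mathcal X$ by (a). For $i\le k$ it saturates the link on $\ell_i$, which is used by flows $1,\dots,i$, and flow $i$ has the largest rate among these. For $j>k$ it saturates the link of flow $j$ in (4), whose other users have rates below $\beta\le y_j$. Every flow thus has a bottleneck, and Proposition 1 applies.

q.e.d.

The adversary could disclose all links of $U_{k+1}$ after round $k$ without affecting this proof. The theorem therefore also holds if the solver accompanies each answer to a linear program with a dual certificate of optimality.

### A.2 Proof of the Upper Bound

A flow can gain only what the flows before it lose on its bottleneck. The weights are chosen so that each loss outweighs all the gains it could pay for.

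**Proof of Theorem 2:** Let $\epsilon=1/(\Gamma+1)$ and $\delta=x-x^*$. Write $\delta_i^+$ and $\delta_i^-$ for the positive and negative parts of $\delta_i$. Number the flows so that $x^*$ is nondecreasing and, among flows with equal fair rates, $\delta$ is nondecreasing. By the rearrangement inequality, $W(x)\le\Gamma\sum_k\epsilon^kx_k$, with equality at $x^*$. Hence
$$W(x)-W(x^*)\le\Gamma\sum_k\epsilon^k\delta_k .$$

Suppose $\delta_k>0$, and let $e$ be a bottleneck of $k$ at $x^*$. Then $a_e\cdot\delta\le0$. Any flow $i>k$ using $e$ has $x_i^*=x_k^*$, so $\delta_i\ge\delta_k>0$. It follows that $a_{ek}\delta_k\le\sum_{i<k}a_{ei}\delta_i^-$. Thus, for every $k$,
$$\delta_k^+\le\Gamma\sum_{i<k}\delta_i^- . \tag{5}$$
Since $\Gamma\sum_{k=i+1}^N\epsilon^k=\epsilon^i-\epsilon^N$, we get
$$\sum_k\epsilon^k\delta_k\le\sum_i(\epsilon^i-\epsilon^N)\delta_i^--\sum_i\epsilon^i\delta_i^-=-\epsilon^N\sum_i\delta_i^- .$$
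Inequality (5) also gives $\|\delta\|_\infty\le\Gamma\sum_i\delta_i^-$. This proves (1).

For the $b$-bit solver, we maintain a vector $x\in\mathcal X$ with $W(x^*)\le W(x)+\Delta$. As $0\le W\le1$, we can start with $x=0$ and $\Delta=1$. In a round, put $\gamma=\Delta/B$ and $\theta_j=W(x)+\gamma+(j-1)2^b\gamma$, so that $\theta_{q+1}=W(x)+\Delta$. For $j=1,\dots,q$, make the call
$$\text{maximize }\ \min\Big\{1,\frac{W(z)-\theta_j}{2^b\gamma}\Big\}\quad\text{subject to } W(z)\ge\theta_j .$$
These are linear programs, because $W$ is a positive combination of the functions $S_k$.

If $W(x^*)<\theta_1$, then $W(x)\ge W(x^*)-\gamma$ already. Otherwise $W(x^*)\in[\theta_j,\theta_{j+1}]$ for some $j\le q$, and the answer $z$ to call $j$ has $W(z)\ge W(x^*)-\gamma$. Keeping the best of $x$ and the answers therefore divides $\Delta$ by $B$. After $r$ rounds, (1) bounds the error by $(\Gamma+1)^N/B^r$.

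q.e.d.

### A.3 Proof of the Lower Bound for Finite Precision

On nested feasible sets, a solution for the smallest set serves all larger sets with nearly the same optimal value. It is therefore enough to build a long increasing chain of networks whose fair vectors keep changing.

**Lemma 2** *Let $\mathcal X_1\subseteq\dots\subseteq\mathcal X_m$ be networks whose consecutive max-min fair vectors are at distance at least $2\eta$ in the maximum norm. If $r$ rounds of at most $q$ calls to a $b$-bit solver achieve error below $\eta$ on all of them, then $B^r\ge m$.*

**Proof:** For a given call, let $\mu_i$ be its optimal value on $\mathcal X_i$. Define the *level* of $i$ as $-1$ if $\mu_i=-\infty$, and as $\min\{\lfloor2^b\mu_i\rfloor,2^b-1\}$ otherwise. The level is nondecreasing in $i$ and changes at most $2^b$ times.

The calls of one round thus divide any interval of indices into at most $q2^b+1=B$ subintervals on which all levels are constant. The adversary keeps a longest subinterval and returns exact maximizers for its first network. These are feasible, and within $2^{-b}$ of optimal, throughout the subinterval.

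After $r$ rounds, at least $m/B^r$ consecutive indices remain. If $B^r<m$, two consecutive networks give the same output, which cannot be at distance less than $\eta$ from both fair vectors.

q.e.d.

Both constructions below use access links $x_i\le R$. Dividing all rates and capacities by $R$ gives networks as in Definition 1.

**Proof of Theorem 3(i):** Let $R=n+2^{L+1}$. For the first $n$ flows write $\xi_k=x_k-k$. For $t\in\{0,1\}^n$, the network $\mathcal X_t$ has the links
$$\xi_k\le1\quad(1\le k\le n),\qquad\qquad \xi_k+\sum_{i<k,\ t_i=1}(\xi_i-1)\le0\quad\text{whenever }t_k=0. \tag{6}$$
These are the known inequalities for the binary vectors lexicographically at most $t$ [9, 5]. In the variables $x$ they have coefficients in $\{0,1\}$ and positive integer capacities.

The other flows form pairs numbered $0,\dots,L$. Each flow of pair 0 has its own link of capacity $2n+2$, shared with flow $n$. Each flow of pair $j\ge1$ has its own link of capacity $3(n+2^j)$, shared with both flows of pair $j-1$. These links do not depend on $t$.

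*The networks are nested.* Let $t$ precede $t'$ lexicographically, with first difference at position $j$, and let $x\in\mathcal X_t$. Consider a link of the second kind in (6) for $t'$, with index $k$. If $k<j$, it is also a link of $\mathcal X_t$. The case $k=j$ does not occur, as $t'_j=1$. If $k>j$, its left side equals
$$\Big[\xi_j+\sum_{i<j,\ t_i=1}(\xi_i-1)\Big]+(\xi_k-1)+\sum_{j<i<k,\ t'_i=1}(\xi_i-1),$$
and each term is nonpositive on $\mathcal X_t$. Hence $\mathcal X_t\subseteq\mathcal X_{t'}$.

*The fair vectors.* Give flow $k\le n$ the rate $k+t_k$. Give both flows of pair $j$ the rate
$$n+2^j(1+e_j),\qquad\text{where } e_0=1-t_n\ \text{ and }\ e_j=1-e_{j-1}.$$
These rates are feasible and nondecreasing in the order listed. Each flow saturates a link that it shares only with earlier flows. By Proposition 1, this is the fair vector.

Consecutive words $t$ differ in $t_n$, so their rates for pair $L$ differ by $2^L\ge R/3$. Lemma 2 with $\eta=1/6$ gives $B^r\ge2^n$.

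Finally, given $N$, take $L=\lceil\log_2N\rceil$ and $n=N-2L-2$. Then $2^n\ge2^N/(16N^2)$, and all capacities are $O(N^2)$. If $n\le0$, the bound is trivial.

q.e.d.

**Proof of Theorem 3(ii):** Let $M=\lfloor\sqrt{\Gamma/2}\rfloor$, $n=\lfloor N/2\rfloor$ and $R=2nM^2\le N\Gamma/2$. For $k\le n$ write
$$\xi_k=x_{2k-1}-(2k-2)M^2,\qquad\zeta_k=x_{2k}-2kM^2 .$$
For $t\in\{0,\dots,M-1\}^n$, let $v_t$ be the rate vector with $\xi_k=t_k$ and $\zeta_k=-t_k^2$. If $N$ is odd, its last rate is $R$. The components of $v_t$ are nondecreasing and lie in $[0,R]$.

Let $Y_t$ be the network that has, for each $k\le n$, the two links
$$\xi_k+M\sum_{i<k}(\zeta_i+2t_i\xi_i-t_i^2)\le t_k,\qquad\qquad\zeta_k+2t_k\xi_k-t_k^2\le0 . \tag{7}$$
Their positive coefficients lie in $[1,2M^2]\subseteq[1,\Gamma]$. Both are saturated at $v_t$. So their capacities are nonnegative, and at $v_t$ they are bottlenecks of flows $2k-1$ and $2k$ respectively. The extra flow for odd $N$ has its access link as a bottleneck.

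We claim that $v_{t'}\in Y_t$ whenever $t'\le t$ lexicographically. At $v_{t'}$ we have
$$\zeta_i+2t_i\xi_i-t_i^2=-(t_i-t_i')^2,$$
so the second inequality in (7) holds. If $t'$ and $t$ agree before position $k$, the first reads $t'_k\le t_k$, which is true. Otherwise its left side is at most $(M-1)-M<0$. This proves the claim.

Let $\mathcal X_t$ be the intersection of the networks $Y_{t''}$ over all $t''\ge t$. These $M^n$ networks have spread at most $\Gamma$ and increase with $t$. The network $\mathcal X_t$ contains $v_t$ by the claim, and it has all the links of $Y_t$. By Proposition 1, $v_t$ is its fair vector.

After normalization, distinct vectors $v_t$ are at distance at least $1/R\ge2/(N\Gamma)$. Lemma 2 gives $B^r\ge M^n$.

q.e.d.
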